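# Wild Bootstrap MATS under Symmetric Errors: Liberality for Proportional Covariances, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified ANOVA-type statistic (MATS) of Friedrich and Pauly allows MANOVA with unequal and singular covariance matrices. In their simulations its wild bootstrap version rejected too often. We ask whether any choice of bootstrap weights can remove this excess.

We derive the $1/N$ term of the type-I error in a fixed design and dimension, for symmetric errors with a density on their span and finite moments. Suppose that the covariance matrices are proportional and that the same contrasts are applied to all endpoints. For Rademacher weights the term is then a sum of variances, hence nonnegative at every level, and it does not depend on the shape of the error distribution. For elliptical errors, all other weights with finite moments make it strictly larger, provided the level is below an absolute constant. The same holds at any level below $1/2$ if the limit law has sufficiently many effective degrees of freedom.

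Finally, we show that Rademacher weights applied to randomly shifted residuals give a level error of $o(1/N)$, without proportionality or ellipticity.

## 1 Motivation and Introduction

Multivariate experiments often combine small samples with endpoints measured in different units. For such data Friedrich and Pauly [9] introduced the MATS and proved the asymptotic validity of parametric, wild and nonparametric bootstrap tests. First-order theory does not distinguish these tests, but their simulations do. In all 56 one-way scenarios with normal errors, the wild bootstrap test of nominal level 5% had a rejection rate between 5.5% and 8.5%. These figures are for normal weights, and the authors report similar behavior for Rademacher weights. This raises a question: is the excess a feature of the chosen scenarios and weights, or must it occur whatever weights are used?

Higher-order theory for the wild bootstrap has mainly concerned asymptotically pivotal statistics, see [6, 8, 11, 13]. There the roles of the moments of the weights and of restricted residuals are well understood. The MATS is not pivotal, since it standardizes variances but not correlations. General principles [10] suggest a level error of order $1/N$, which prepivoting may reduce [3], but they do not determine its sign. For quadratic forms, Pouzo [14] proved consistency in growing dimension. Recent expansions for maxima [12, 16] concern a skewness term of order $N^{-1/2}$.

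Closest to our approach is the work of Arlot, Blanchard and Roquain [2]. They compare sign flips of centered data with the exact, unobservable sign flips of the errors, and bound the difference by a remainder added to the critical value. Canay, Santos and Shaikh [5] also exploit the link with randomization tests.

Our aim is to compute this difference for the MATS to leading order, add the effect of general weights, and determine the signs of both terms. To our knowledge the resulting sign theorems are new, as is the correction for unequal covariance matrices that they suggest.

Section 2 introduces the model and Section 3 states the results. Section 4 gives examples and compares the formulas with the simulations of [9]. Section 5 discusses limitations. The proofs are collected in the supplementary material.

## 2 Statistical Model, Hypotheses and Test Statistic

We write $\oplus$ for the direct sum, $\otimes$ for the Kronecker product, $|\cdot|$ for the Euclidean norm and $\operatorname{dg}$ for the diagonal part of a matrix. Consider
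$$X_{ik}=\mu_i+A_i\xi_{ik}\in\mathbb R^d,\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$
Here $A_i$ is a $d\times r_i$ matrix of rank $r_i$ without zero rows. The covariance matrices $V_i=A_iA_i^\top$ may be unequal and singular. Let $N=\sum n_i$ and $L=\bigoplus_i\sqrt{N/n_i}\,A_i$. We test $H_0:H\mu=0$, and $T$ is the orthogonal projection onto the row space of $H$. Throughout we assume:

1. The $\xi_{ik}$ are independent, and identically distributed within groups. Each has a Lebesgue density on $\mathbb R^{r_i}$, identity covariance matrix and finite moments of all orders.
2. $\xi_{ik}$ and $-\xi_{ik}$ have the same distribution.
3. The design and the distributions are fixed, $TL\ne0$, and $n_i/N\to\kappa_i>0$.

Let $\bar X$ be the vector of group means and $\hat\Sigma_N=\bigoplus_i(N/n_i)\hat V_i$, where the $\hat V_i$ are the empirical covariance matrices. The MATS is
$$Q_N=N\bar X^\top T\big(T\operatorname{dg}(\hat\Sigma_N)T\big)^+T\bar X .$$

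We now describe its Gaussian approximation. For positive definite $S=\bigoplus S_i$ and $S'=\bigoplus S'_i$, with blocks of size $r_i$, put
$$B(S)=L^\top T\big(T\operatorname{dg}(LSL^\top)T\big)^+TL,\qquad \Gamma(t;S,S')=\Pr\big(\zeta^\top S^{1/2}B(S')S^{1/2}\zeta>t\big),$$
where $\zeta=(\zeta_1^\top,\dots,\zeta_a^\top)^\top$ is standard normal. All $B(S)$ have the same kernel, $\ker(TL)$. A linear substitution on its orthogonal complement therefore shows that $\Gamma$ is smooth for $t>0$.

The null distribution of $Q_N$ is approximated by that of $Z=\zeta^\top B(I)\zeta$. Fix $\alpha\in(0,1)$. Let $p$ be the density of $Z$ and $c$ its $(1-\alpha)$-quantile. For a polynomial $u$ write
$$\pi_u(t)=p(t)\,\mathrm E\{u(\zeta)\mid Z=t\}.$$
Define $c(S)$ by $\Gamma(c(S);S,S)=\alpha$, and let $\bigoplus M_i$ be its gradient at $S=I$.

Let $\Xi_i$ be the block matrix whose $i$th block is $\xi_{i1}\xi_{i1}^\top$ and whose other blocks vanish. Denote by $\Gamma^i_{11},\Gamma^i_{12},\Gamma^i_{22}$ the expected second partial derivatives of $(x_1,x_2)\mapsto\Gamma(c;I+x_1\Xi_i,I+x_2\Xi_i)$ at the origin. The *centering* and *kurtosis coefficients* are
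$$\mathcal C_i=p(c)\,\mathrm E(\zeta_i^\top M_i\zeta_i\mid Z=c),\qquad \mathcal K_i=-\big(\tfrac16\Gamma^i_{11}+\Gamma^i_{12}+\tfrac12\Gamma^i_{22}\big).$$
All these quantities are evaluated at the actual fractions $n_i/N$, on which they depend continuously.

## 3 Bootstrap Procedures

All critical values below are exact conditional $(1-\alpha)$-quantiles given the data.

### 3.1 The Wild Bootstrap with Arbitrary Weights

Let the weights $W_{ik}$ be i.i.d. and independent of the data, with mean 0, variance 1 and finite moments of all orders. Put
$$\tau=\operatorname{Var}(W_{11}^2).$$
Thus $\tau=0$ exactly for Rademacher weights, $\tau=1$ for Mammen's two-point weights and $\tau=2$ for normal weights. Let $c^\star$ be the critical value obtained by computing the MATS from $W_{ik}(X_{ik}-\bar X_i)$.

**Theorem 3.1.** *Under Conditions 1–3 and $H_0$,*
$$\Pr(Q_N>c^\star)=\alpha+\sum_{i=1}^a\frac{\mathcal C_i+\tau\mathcal K_i}{n_i}+o(N^{-1}).$$

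We determine the signs of the coefficients under the following condition.

**(P)** $V_i=\sigma_i^2V$ for all $i$, and $H=\tilde H\otimes I_d$ with $\operatorname{rank}\tilde H=q\ge1$.

This allows all main and interaction effects, arbitrary variance ratios and singular $V$.

Let $R$ be the correlation matrix of $V$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Write $R=AA^\top$ with $A^\top A=\Lambda=\operatorname{diag}(\lambda_j)$. The rows $v_s^\top$ of $A$ are the principal component loadings of the endpoints. They are unit vectors and satisfy $\sum_sv_sv_s^\top=\Lambda$.

Let $h_1,\dots,h_a$ be the diagonal entries of the orthogonal projection onto the row space of $\tilde H\operatorname{diag}(\sigma_i/\sqrt{n_i})$. For two samples, $h_i$ is the share of group $i$ in $\sigma_1^2/n_1+\sigma_2^2/n_2$.

Under (P) we have $Z=\sum_{m=1}^qy_m^\top\Lambda y_m$ with independent standard normal $y_m\in\mathbb R^r$. Let $p_j$, $p_{jl}$, $p_{jlk}$ be the densities of
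$$Z+\lambda_jE_1,\qquad Z+\lambda_jE_1+\lambda_lE_2,\qquad Z+\lambda_jE_1+\lambda_lE_2+\lambda_kE_3,$$
where $E_1,E_2,E_3$ are further independent $\chi^2_2$ variables. Put $m_j=p_j(c)/p(c)$ and $\bar m_s=\sum_jv_{sj}^2m_j$.

Call $R$ *flat* if, after reordering the endpoints, it is a direct sum of multiples of orthogonal projections. The only nonsingular flat correlation matrix is $I_d$.

**Theorem 3.2.** *Under Conditions 1–3 and (P), for every $\alpha\in(0,1)$, we have $\mathcal C_i=h_i^2\,\mathcal C$ with*
$$\mathcal C=p(c)\sum_{s=1}^d\sum_{j=1}^rv_{sj}^2\,(m_j-\bar m_s)^2\ \ge0 .$$
*If $R$ is flat, then $\mathcal C=0$. Otherwise $\mathcal C>0$, except possibly at isolated values of $\alpha$.*

Thus, for non-flat $R$, the Rademacher test is liberal in all sufficiently large samples, apart from those isolated levels. Its leading excess is the same for all admissible error distributions. The effect has no univariate counterpart, since $\mathcal C=0$ for $d=1$.

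For the other weights, put $z=Ay_1$ and
$$P_1=\sum_{s,s'}R_{ss'}z_s^3z_{s'},\qquad P_2=\sum_{s,s'}R_{ss'}^2z_s^2z_{s'}^2,\qquad \mathcal K=-\pi'_{2P_1-P_2}(c),\qquad \mathcal J=-\pi'_{|z|^4}(c).$$
Formula (6.7) expresses $\mathcal K$ and $\mathcal J$ as finite combinations of the $p'_{jl}(c)$.

**Theorem 3.3.** *Assume Conditions 1–3 and (P). Let each $\xi_{i1}$ be spherically distributed, and let $3\beta_i$ be the fourth moment of its coordinates.*

*(a) We have $\mathcal K_i=\beta_ih_i^2\,\mathcal K$.*

*(b) There is an absolute constant $C_0$ such that*
$$c\ge qd+C_0\lambda_1 \tag{3.1}$$
*implies $\mathcal K>0$ and $\mathcal J>0$, and also $\mathcal C>0$ unless $R$ is flat.*

*(c) There is an absolute constant $\alpha_0>0$ such that (3.1) holds for all $d,q,R$ when $\alpha\le\alpha_0$. For any $\alpha<1/2$, it holds when $q\operatorname{tr}(R^2)/\lambda_1^2$ exceeds a constant depending only on $\alpha$.*

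This answers our question under the assumptions of the theorem and (3.1): **every admissible weight distribution gives a liberal test in large samples, and Rademacher weights give the smallest excess.** The only exception is the combination of Rademacher weights with a flat $R$, for which the $1/N$ term vanishes.

### 3.2 The Parametric Bootstrap

Let $c^*$ be the critical value obtained from samples drawn from $\mathcal N(0,\hat V_i)$. Put $\omega=\sum_ih_i^2/n_i$.

**Theorem 3.4.** *For normal errors, under Condition 3, (P) and $H_0$,*
$$\Pr(Q_N>c^*)=\alpha+\omega(\mathcal C+\mathcal K-\mathcal J)+o(N^{-1}).$$

The corresponding term for the wild bootstrap with normal weights is $\omega(\mathcal C+2\mathcal K)$. Under (3.1) it is larger, by $\omega(\mathcal K+\mathcal J)$. The parametric bootstrap also suffers from centering, but has the compensating term $-\mathcal J$.

### 3.3 A Shifted Wild Bootstrap

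Centering removes the mean errors of the groups from the sample. Under $H_0$ their contrasts are observable, and the remaining part can be simulated. Put $\hat P=\hat\Sigma_NT(T\hat\Sigma_NT)^+T$. Each bootstrap run consists of three steps:

1. Draw $U^\circ\sim\mathcal N(0,\hat\Sigma_N/N)$ and split $\delta^\circ=\hat P\bar X+(I-\hat P)U^\circ$ into blocks $\delta^\circ_i\in\mathbb R^d$.
2. Independently draw Rademacher weights $W_{ik}$.
3. Compute the MATS from $X^\circ_{ik}=W_{ik}(X_{ik}-\bar X_i+\delta_i^\circ)$.

Let $c^\circ$ be the resulting critical value.

**Theorem 3.5.** *Under Conditions 1–3 and $H_0$, with no further assumption on the $V_i$ or on $H$,*
$$\Pr(Q_N>c^\circ)=\alpha+o(N^{-1}).$$
*The test is consistent against fixed alternatives. If $T\mu=O(N^{-1/2})$, then $c^\circ-c\to0$ in probability, so the local power is that of the benchmark test $\mathbf 1\{Q_N>c\}$.*

Without $U^\circ$ this is the wild bootstrap with restricted residuals, whose advantages in regression are known [6, 7]. The second example below shows that $U^\circ$ cannot be omitted in general.

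## 4 Examples and Comparison with Simulations

**Uncorrelated endpoints.** Assume (P) with $R=I_d$ and normal errors. Let $-w$ be the derivative of the $\chi^2_{qd+4}$ density at $c$. Then $\mathcal C=0$, $\mathcal K=3dw$ and $\mathcal J=d(d+2)w$. The leading level errors are
$$3\tau d\,w\,\omega\quad\text{(wild)},\qquad -d(d-1)\,w\,\omega\quad\text{(parametric)}.$$
Here $w>0$ exactly when $c>qd+2$. For $d=q=1$ this means $\alpha<\Pr(\chi^2_1>3)\approx0.083$, so some restriction on the level in Theorem 3.3 is necessary.

**Non-proportional covariances.** Let $a=d=2$, $n_1=n_2$, $H=(1,-1)\otimes I_2$ and $\alpha=0.05$. Let $R=AA^\top$ be as above, with a small correlation $\rho>0$. Put $V_i=AF_iA^\top$, where $F_1=\operatorname{diag}(0.5,0.9)$ and $F_2=I-F_1$. Then $\mathcal C_1+\mathcal C_2<0$, so proportionality cannot be dropped from Theorem 3.2. Moreover, restricted residuals alone leave a nonzero $1/N$ term. Both facts are proved at the end of the supplement.

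**The simulations of [9].** Their Setting 1 satisfies (P) with $q=1$ and all correlations equal to $0.5$. For $d=4$ and $\alpha=0.05$, a rough numerical evaluation gives $\mathcal C\approx0.06$, $\mathcal K\approx0.11$ and $\mathcal J\approx0.12$. The table compares the expansions with [9, Table 1] for normal errors and normal weights. Rates are in percent, and the simulation standard error is about 0.3.

| $(n_1,n_2)$ | $\omega$ | Wild, expansion | Wild, simulated | Parametric, expansion | Parametric, simulated |
|---|---|---|---|---|---|
| (10, 10) | 1/20 | 6.4 | 6.9 | 5.2 | 5.2 |
| (10, 20) | 1/20 | 6.4 | 6.9 | 5.2 | 5.1 |
| (20, 10) | 1/20 | 6.4 | 7.2 | 5.2 | 5.3 |
| (20, 20) | 1/40 | 5.7 | 6.0 | 5.1 | 5.1 |

The $1/N$ term accounts for most of the observed excess. It also explains why doubling only one group brought no improvement: $\omega$ does not change.

## 5 Conclusions and Discussion

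For symmetric errors, the leading level error of the wild bootstrap MATS has two sources: the centering of the residuals and the variability of the squared weights. Under (P) the first never lowers the rejection rate. For elliptical errors and under (3.1), the second raises it. Shifted residuals with Rademacher weights remove both, for arbitrary covariance matrices and without nested resampling.

We have not computed $C_0$ or $\alpha_0$. In particular, we do not prove that $\mathcal K>0$ at the 5% level for every $R$, although this can be checked for any given $R$ from (6.7). It is open whether the univariate threshold $0.083$ is valid throughout. Skewed errors produce additional terms and are not covered, and the expansions are not claimed to be uniform in $d$.

# Supplementary Material

## 6 Proofs

Below, $C$ and $\delta$ denote positive constants that may change from line to line. All estimates are uniform for $n_i/N$ near $\kappa_i$. Put
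$$g_i=n_i^{-1/2}\sum_k\xi_{ik},\qquad S_i=n_i^{-1}\sum_k\xi_{ik}\xi_{ik}^\top,\qquad \hat S_i=\frac{n_i}{n_i-1}\Big(S_i-\frac{g_ig_i^\top}{n_i}\Big).$$
Then $\hat\Sigma_N=L\hat SL^\top$ and, under $H_0$,
$$Q_N=g^\top B(\hat S)g. \tag{6.1}$$

We first prove one expansion for weighted deterministic arrays, and then apply it both to the bootstrap and to the data. The Fourier method is classical [4]. Since the weights may be discrete, we use Cramér's condition only on a polynomially growing range, in the spirit of [1].

For a polynomial $P(x)=f^\top x+x^\top Fx$ with symmetric $F$, let $\|P\|^2=|f|^2+|F|^2$. Fix a sufficiently small $\delta_0>0$. An array $e=(e_{ik})$ with $e_{ik}\in\mathbb R^{r_i}$ is called *regular* if, for each $i$:

- **(R1)** $\max_k|e_{ik}|\le N^{1/100}$, and the empirical moments up to order ten differ from those of $\xi_{i1}$ by at most $N^{-2/5}$.
- **(R2)** $\big|n_i^{-1}\sum_k\exp\{\mathrm iP(e_{ik})\}\big|\le1-\delta_0\min(1,\|P\|^2)$ whenever $\|P\|\le N^4$.

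We write $S^e=\bigoplus_in_i^{-1}\sum_ke_{ik}e_{ik}^\top$.

**Lemma 6.1.** *There are events $\Omega_N$ of probability $1-o(N^{-1})$ on which $|g|\le\log N$, $|S-I|\le N^{-9/20}$, and all arrays $(I+G_i)\xi_{ik}+x_i$ with $|G_i|,|x_i|\le N^{-3/7}$ are regular.*

*Proof.* By Markov's inequality with high moments, outside an event of probability $o(N^{-1})$ we have $\max|\xi_{ik}|\le N^{1/200}$, and the empirical moments up to order ten have errors at most $N^{-0.46}$. Symmetry and Hoeffding's inequality for the signs give $|g|\le\log N$.

The affine maps change the moments by $O(N^{-3/7})$. They turn $P$ into a constant plus a polynomial of norm $(1+o(1))\|P\|$. Hence it remains to prove the bound in (R2) for the $\xi_{ik}$ and $\|P\|\le2N^4$.

The vector $(\xi_{i1},\xi_{i1}\xi_{i1}^\top)$ has nonsingular covariance, with the second entry regarded as a symmetric matrix. The squared modulus in (R2) is at most $1-\widehat{\operatorname{Var}}(P)+C\|P\|^4$. This settles the range $\|P\|\le\varepsilon$ for a small fixed $\varepsilon$.

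The polynomial map $(x_0,\dots,x_{r_i})\mapsto\sum_j(x_j,x_jx_j^\top)$ has surjective differential when $x_0=0$ and the other $x_j$ form a basis. It therefore has surjective differential almost everywhere. So a convolution power of the law of $(\xi_{i1},\xi_{i1}\xi_{i1}^\top)$ has a density, and
$$\sup_{\|P\|\ge\varepsilon}|\mathrm E\exp\{\mathrm iP(\xi_{i1})\}|<1.$$
Hoeffding's inequality on a net of polynomial size transfers this bound to the empirical averages for $\varepsilon\le\|P\|\le2N^4$. Here we use that these averages are $CN^{1/100}$-Lipschitz in $P$. ∎

**Lemma 6.2.** *Let $Q^e$ be the MATS computed from $W_{ik}A_ie_{ik}$, and let $g^e_i=n_i^{-1/2}\sum_kW_{ik}e_{ik}$. Let $u$ be a polynomial with bounded degree and coefficients. Uniformly over regular $e$ and $|t-c|\le N^{-1/4}$,*
$$\Pr\Big(Q^e+\frac{u(g^e)}N>t\Big)=\Gamma(t;S^e,S^e)+\frac{b+\pi_u(c)}N-\tau\sum_i\frac{\mathcal K_i}{n_i}+o(N^{-1}),$$
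*where $b$ is bounded and does not depend on $e$, $u$ or the law of the weights.*

*Proof.* Put $\eta^e_i=n_i^{-1/2}\sum_k(W_{ik}^2-1)e_{ik}e_{ik}^\top$ and $Y=(g^e,\eta^e)$. If $\tau=0$, the component $\eta^e=0$ is omitted throughout.

*Step 1: an Edgeworth density.* Let
$$\chi_{ik}(P)=\mathrm E\exp\{\mathrm iWf^\top e_{ik}+\mathrm i(W^2-1)e_{ik}^\top Fe_{ik}\}.$$
With an independent copy $W'$ of $W$, we have $|\chi_{ik}(P)|^2=\mathrm E\cos P'(e_{ik})$, where $P'$ has coefficients $(W-W')f$ and $(W^2-W'^2)F$. With positive probability both multipliers have modulus in $[1/C,C]$; for $\tau=0$ only the first is needed. By (R2),
$$n_i^{-1}\sum_k|\chi_{ik}(P)|^2\le1-\delta\min(1,\|P\|^2),\qquad\|P\|\le N^3.$$
By the inequality of arithmetic and geometric means, the characteristic function of $Y$ satisfies
$$|\chi_Y(\vartheta)|\le\exp\{-\delta\min(N,|\vartheta|^2)\},\qquad|\vartheta|\le N^3. \tag{6.2}$$
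In particular, $\operatorname{Cov}(Y)$ is uniformly positive definite.

Let $k_m(\vartheta)$ be the cumulants of $\langle\vartheta,Y\rangle$. Let $\psi$ be the function with Fourier transform
$$\hat\psi=e^{-k_2/2}\,(1-\mathrm ik_3/6+k_4/24-k_3^2/72).$$
For $|\vartheta|\le\log N$, (R1) permits a fourth-order expansion of each $\log\chi_{ik}$, with total remainder $O(N^{-3/2}|\vartheta|^5)$. Hence $\chi_Y-\hat\psi=O(N^{-3/2}\log^CN)$ on this range.

Let $Y'$ be $Y$ plus $N^{-2}$ times an independent standard normal vector. The range $\log N\le|\vartheta|\le N^3$ is negligible by (6.2), and the range beyond is negligible because of this smoothing. By Fourier inversion, the density of $Y'$ differs from $\psi$ by $O(N^{-3/2}\log^CN)$ uniformly. Both integrate to one, and $\int_{|x|>\log N}|\psi|=o(N^{-2})$. Their $L^1$ distance is therefore $o(N^{-1})$.

*Step 2: perturbations of order $1/N$.* Within this proof write $Y'=(g,\eta)$ and $B_\eta=B(S^e+\bigoplus\eta_i/\sqrt{n_i})$. Outside an event of probability $o(N^{-1})$ we have $|Y'|\le\log N$ and $|Y-Y'|\le N^{-3/2}$. There, the analogue of (6.1) gives
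$$Q^e+u(g^e)/N=g^\top B_\eta g+(u_0+u)(g)/N+O(N^{-5/4}),$$
where
$$u_0(g)=g^\top\,dB(I)\Big[\bigoplus_i\tfrac N{n_i}(I-g_ig_i^\top)\Big]\,g .$$

Write $g=\rho x+g_0$, with $g_0\in\ker(TL)$ and $x$ a unit vector orthogonal to this kernel. For fixed $x,g_0,\eta$, the boundary of $\{g^\top B_\eta g>t\}$ lies at $\rho_0=(t/x^\top B_\eta x)^{1/2}$. The perturbation moves it inward by
$$\frac{(u_0+u)(\rho_0x+g_0)}{2N\rho_0\,x^\top B_\eta x}+O(N^{-5/4}).$$
When integrating $\psi$ over this shell we may replace $t$ by $c$, $B_\eta$ by $B(I)$, and $\psi$ by its Gaussian leading term, at a cost of $O(N^{-5/4}\log^CN)$. The $g$-marginal of that term has covariance $I+O(N^{-2/5})$. Hence the shell contributes $\pi_{u_0+u}(c)/N+o(N^{-1})$.

*Step 3: the main term.* It remains to integrate $\psi$ over $\{g^\top B_\eta g>t,\ |\eta|\le\log N\}$. For $S'$ near $I$, the function
$$S'\mapsto\int\mathbf 1\{g^\top B(S')g>t\}\,\psi(g,\eta)\,dg$$
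has derivatives up to order three bounded by $Ce^{-|\eta|^2/C}$. This follows by the substitution used for $\Gamma$. Expand it to second order about $S^e$. The integrated remainder is $O(N^{-3/2})$. Since the sets are symmetric in $g$, we need only the even parts in $g$ of the $\eta$-moments of $\psi$ up to order two.

Cumulants of type $(g,\eta)$ and $(g,g,g)$ contain third empirical moments of $e$. By Condition 2 and (R1), they are $O(N^{-2/5})$ and $O(N^{-9/10})$, respectively. Within group $i$, the cumulants of type $(\eta,\eta)$, $(g,g,\eta)$ and $(g,g,g,g)$ are fourth empirical moments multiplied by $\tau$, $\tau/\sqrt{n_i}$ and $(\tau-2)/n_i$. The other third and fourth cumulants are $O(N^{-1/2})$ and $O(N^{-1})$.

Let $\varphi_S$ be the $\mathcal N(0,S)$ density and $\nabla_i=\xi_{i1}^\top\partial/\partial g_i$. Differentiating $\hat\psi$ shows that the even parts are
$$\begin{aligned}
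\int\psi\,d\eta&:\quad\varphi_{S^e}+\sum_i\frac{\tau-2}{24n_i}\,\mathrm E\nabla_i^4\varphi_I+o(N^{-1}),\\
\int\eta_i\psi\,d\eta&:\quad\frac{\tau}{2\sqrt{n_i}}\,\mathrm E\{\xi_{i1}\xi_{i1}^\top\nabla_i^2\varphi_I\}+o(N^{-1/2}),\\
\int\eta_i\otimes\eta_j\,\psi\,d\eta&:\quad\mathbf 1\{i=j\}\,\tau\,\mathrm E(\xi_{i1}\xi_{i1}^\top)^{\otimes2}\,\varphi_I+o(1).
\end{aligned}$$
The remainders, and their derivatives up to order two, are bounded by the stated rates times $e^{-|g|^2/C}$.

Since $\nabla_i^2\varphi_{I+x\Xi_i}=2\,\partial_x\varphi_{I+x\Xi_i}$, the main term equals
$$\Gamma(t;S^e,S^e)+\sum_i\frac1{n_i}\Big(\frac{\tau-2}6\Gamma^i_{11}+\tau\Gamma^i_{12}+\frac\tau2\Gamma^i_{22}\Big)+o(N^{-1}).$$
The lemma follows with $b=\pi_{u_0}(c)-\frac13\sum_i(N/n_i)\Gamma^i_{11}$. ∎

To invert the expansion we use that, uniformly for regular $e$ and $|t-c(S^e)|\le N^{-1}\log^3N$,
$$\Gamma(t;S^e,S^e)=\alpha-p(c)\{t-c(S^e)\}+o(N^{-1}). \tag{6.3}$$

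**Lemma 6.3.** *Let $u$ be as in Lemma 6.2 and let $\Delta_N=O(N^{-1})$ be deterministic. Suppose that a critical value satisfies, uniformly on $\Omega_N$,*
$$\hat c=c(S)-\frac{u(g)}N+\frac{b/N-\Delta_N}{p(c)}+o(N^{-1}).$$
*Then, under $H_0$, $\Pr(Q_N>\hat c)=\alpha+\Delta_N+\pi_u(c)/N+o(N^{-1})$.*

*Proof.* On $\Omega_N$, the rejection event lies between the two events $\{Q_N+u(g)/N>t_\pm\}$, where
$$t_\pm=c(S)+(b/N-\Delta_N)/p(c)\pm\varepsilon_N/N$$
and $\varepsilon_N\to0$ is deterministic. Multiplying the $\xi_{ik}$ by independent Rademacher signs changes neither their joint law nor $S$. Condition on the original array, which is regular on $\Omega_N$, and apply Lemma 6.2 with $\tau=0$. By (6.3), the two terms $b/N$ cancel and the assertion follows. ∎

**Proof of Theorem 3.1**

On $\Omega_N$ the array $e_{ik}=\xi_{ik}-g_i/\sqrt{n_i}$ is regular, and $S^e_i=S_i-g_ig_i^\top/n_i$. Hence
$$c(S^e)=c(S)-u_1(g)/N+o(N^{-1}),\qquad u_1(g)=\sum_i\frac N{n_i}\,g_i^\top M_ig_i. \tag{6.4}$$
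Lemma 6.2 with $u=0$ and (6.3) show that $c^\star$ has the form required in Lemma 6.3, with $u=u_1$ and $\Delta_N=\tau\sum\mathcal K_i/n_i$. Finally, $\pi_{u_1}(c)/N=\sum\mathcal C_i/n_i$. ∎

**Proof of Theorem 3.2**

After rescaling the endpoints and applying an orthogonal transformation to the $\xi_{ik}$ in each group, we may assume $A_i=\sigma_iA$. Let $U$ be an $a\times q$ matrix whose columns are an orthonormal basis of the row space of $\tilde H\operatorname{diag}(\sigma_i/\sqrt{n_i})$. The quadratic form splits over the endpoints:
$$\zeta^\top B(S')\zeta=\sum_sx_s^\top U\big\{U^\top\operatorname{diag}_i(v_s^\top S_i'v_s)\,U\big\}^{-1}U^\top x_s,\qquad x_s=(v_s^\top\zeta_i)_{i\le a}.$$
With $y_m=\sum_iU_{im}\zeta_i$, this gives the stated representation of $Z$.

Fix $i$ and choose $U$ with $i$th row $(\sqrt{h_i},0,\dots,0)$. Suppose that $S$ and $S'$ differ from $I$ only in block $i$, by $G$ and $G'$ respectively. Then
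$$\Gamma(t;S,S')=\gamma(t;h_iG,h_iG'), \tag{6.5}$$
where
$$\gamma(t;G,G')=\Pr\Big(\sum_s\frac{(v_s^\top y)^2}{1+v_s^\top G'v_s}+\sum_{m\ge2}y_m^\top\Lambda y_m>t\Big)$$
and $y\sim\mathcal N(0,I+G)$ is independent of $y_2,\dots,y_q$. From now on write $y$ for $y_1$ and $y(j)$ for its coordinates.

Weighting a $\chi^2_1$ density by $x$ gives the $\chi^2_3$ density, and weighting it by $x^2$ gives three times the $\chi^2_5$ density. Therefore
$$\pi_{y(j)^2}=p_j,\qquad\pi_{y(j)^4}=3p_{jj},\qquad\pi_{y(j)^2y(l)^2}=p_{jl}\quad(j\ne l).$$
Moreover, $\pi$ vanishes for monomials that are odd in some coordinate.

The derivative of $G\mapsto\gamma(c;G,G)$ at zero is $\pi_u(c)$ for $u=y^\top\Lambda Gy-\sum_s(v_s^\top Gv_s)z_s^2$. Consequently,
$$M_i=h_iM_0,\qquad M_0=\operatorname{diag}(\lambda_jm_j)-\sum_s\bar m_sv_sv_s^\top,\qquad\operatorname{tr}M_0=0 .$$

We have $\zeta_i=\sqrt{h_i}\,y+y_0$, where $y_0\sim\mathcal N(0,(1-h_i)I)$ is independent of $y_1,\dots,y_q$. Because $\operatorname{tr}M_0=0$,
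$$\mathrm E(\zeta_i^\top M_i\zeta_i\mid Z=c)=h_i^2\sum_j(M_0)_{jj}m_j=h_i^2\sum_s\Big(\sum_jv_{sj}^2m_j^2-\bar m_s^2\Big).$$
This is the asserted sum of variances.

Comparing Laplace transforms gives
$$p_j-p_l=-2(\lambda_j-\lambda_l)p'_{jl},\qquad p_{jk}-p_{lk}=-2(\lambda_j-\lambda_l)p'_{jlk}. \tag{6.6}$$
The $p_{jl}$ are analytic and nonconstant on $(0,\infty)$, so their derivatives have only isolated zeros. Away from these zeros, $\mathcal C=0$ holds exactly when every $v_s$ is an eigenvector of $\Lambda$. That property gives $\mathcal C=0$ at every level. Grouping the endpoints by eigenvalue shows that it is equivalent to flatness. ∎

The next lemma says that the densities in (6.6) have nearly the same logarithmic derivative at $c$, uniformly in the spectrum.

**Lemma 6.4.** *There is an absolute constant $C_0$ such that, under (3.1), some $\theta>0$ satisfies*
$$\tfrac34\theta\le-f'(c)/f(c)\le\tfrac54\theta$$
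*for all densities $f=p_{jl}$ and $f=p_{jlk}$.*

*Proof.* All constants in this proof are absolute. Since $c>qd=q\sum\lambda_j$, there is $\theta\in(0,1/(2\lambda_1))$ such that $\tilde\lambda_j=\lambda_j/(1-2\theta\lambda_j)$ satisfies $q\sum\tilde\lambda_j=c$. Put $\sigma^2=q\sum\tilde\lambda_j^2$ and $\ell_*=\tilde\lambda_1/\sigma\le1$.

Exponential tilting gives $f(t)\propto e^{-\theta t}\tilde f((t-c)/\sigma)$. Here $\tilde f$ is the density of
$$X+\sum_{k=1}^3b_kE_k,\qquad X=\sum_m\ell_m(\chi^2_{1,m}-1),$$
where $\sum\ell_m^2=1$, all $\ell_m,b_k$ lie in $[0,\ell_*]$, and $b_1,b_2>0$. Thus
$$f'(c)/f(c)+\theta=\tilde f'(0)/\{\sigma\tilde f(0)\}.$$

*Lower bound for $\tilde f(0)$.* We have $\mathrm EX=0$, $\mathrm EX^2=2$ and $\mathrm EX^4\le60$. By Hölder's inequality, $\mathrm EX_+=\mathrm EX_-$ is bounded below. It follows that $\Pr(\delta\le\pm X\le1/\delta)\ge\delta$ for both signs. Hence $\tilde f$ gives mass bounded below to each of $[-C,0]$ and $[0,C]$.

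Nonnegative linear combinations of independent gamma variables have unimodal densities, by a result of Székely and Bakirov stated in [15, Theorem 4]. On one of the two intervals, therefore, $\tilde f\le\tilde f(0)$. This gives $\tilde f(0)\ge1/C$.

*Upper bound for $|\tilde f'(0)|$.* The moment generating function of $\tilde f$ is
$$\Phi(w)=\prod_m(1-2\ell_mw)^{-1/2}e^{-\ell_mw}\prod_k(1-2b_kw)^{-1}.$$
We have $\tilde f'(0)=-(2\pi\mathrm i)^{-1}\int w\Phi(w)\,dw$ along the imaginary axis. For fixed parameters, $w\Phi(w)=O(|w|^{-3/2})$ when $\pi/3\le|\arg w|\le\pi/2$. We may therefore move the path to the rays $\arg w=\pm\pi/3$.

On these rays, with $x=2\ell_m|w|$, we have $|1-2\ell_mw|^2=1-x+x^2\ge3/4$. The $m$th factor of $\Phi$ has modulus $\exp[-\{x+\log(1-x+x^2)\}/4]$. The expression in braces has derivative $(x+x^2)/(1-x+x^2)\ge\min(x,1)$. It is therefore at least $\min(x^2,x)/2$, which is at least $\ell_m^2|w|$ when $|w|\ge1/2$. Thus $|\Phi(w)|\le Ce^{-|w|/4}$, and the same bound holds for $|e^{w^2}|$.

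Taylor's formula along the rays gives $|\log\Phi(w)-w^2|\le C\ell_*(|w|+|w|^3)$. Hence
$$|\Phi(w)-e^{w^2}|\le C\ell_*(|w|+|w|^3)e^{-|w|/4}.$$
Since $\int we^{w^2}dw=0$ along the path, we obtain $|\tilde f'(0)|\le C\ell_*$.

*Conclusion.* Put $\nu=2\theta\sigma^2/\tilde\lambda_1$, so that $\nu\ge2\theta\tilde\lambda_1$. We have shown $|f'(c)/f(c)+\theta|\le C\theta/\nu$. Moreover,
$$c-qd=2\theta q\sum_j\lambda_j\tilde\lambda_j\le\nu\tilde\lambda_1=\nu\lambda_1(1+2\theta\tilde\lambda_1)\le\lambda_1\nu(1+\nu).$$
For sufficiently large $C_0$, condition (3.1) therefore forces $C/\nu\le1/4$. ∎

**Proof of Theorem 3.3**

(a) The fourth moments of $\xi_{i1}$ are $\beta_i$ times those of a standard normal vector $\xi$. By (6.5), it suffices to compute the expected second derivatives $\gamma_{11},\gamma_{12},\gamma_{22}$ of $\gamma(t;x_1\xi\xi^\top,x_2\xi\xi^\top)$ at $x_1=x_2=0$.

Let $\phi$ be smooth, with $\phi'$ compactly supported in $(0,\infty)$. Up to an additive constant, $\int\phi'\gamma\,dt$ is the expectation of $\phi$ evaluated at the form defining $\gamma$. Below, $\phi'$ and $\phi''$ inside expectations are evaluated at $Z$.

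Differentiation in $x_1$ acts on the density of $y$ as $\frac12(\xi^\top\nabla)^2$, and $\mathrm E(\xi^\top\nabla)^4$ is three times the squared Laplacian. So the expected second derivative is three times the second derivative along the covariance matrices $(1+x)I$. This gives
$$\int\phi'\gamma_{11}=3\,\mathrm E\{|z|^4\phi''\}.$$

Using $\mathrm E(v_s^\top\xi)^2(v_{s'}^\top\xi)^2=1+2R_{ss'}^2$, we get
$$\int\phi'\gamma_{22}=\mathrm E\{(|z|^4+2P_2)\phi''+6|z|^2\phi'\}.$$

The score for $x_1$ is $\frac12\{(\xi^\top y)^2-|\xi|^2\}$, and the derivative of the form in $x_2$ is $-\sum_s(v_s^\top\xi)^2z_s^2$. Averaging over $\xi$ and then applying Gaussian integration by parts,
$$\begin{aligned}
\int\phi'\gamma_{12}&=-\tfrac12\mathrm E\{(|y|^2-r)|z|^2\phi'\}-\sum_s\mathrm E\{(z_s^4-z_s^2)\phi'\}\\
&=-\mathrm E\{|z|^2\phi'+|z|^4\phi''\}-\mathrm E\{2|z|^2\phi'+2P_1\phi''\}.
\end{aligned}$$

In the combination $\frac16\gamma_{11}+\gamma_{12}+\frac12\gamma_{22}$, all terms with $|z|^2$ or $|z|^4$ cancel. What remains is
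$$-\mathrm E\{(2P_1-P_2)\phi''\}=\int\phi'\,\pi'_{2P_1-P_2}.$$
Since $\phi$ is arbitrary, (a) follows. The first identity likewise gives $\frac13\Gamma^i_{11}=\beta_ih_i^2\mathcal J$.

(b) The formulas for monomials give
$$\begin{aligned}
\pi_{P_1}&=3\sum_{j,l}p_{jl}\,\lambda_j\sum_sv_{sj}^2v_{sl}^2,\\
\pi_{P_2}&=\sum_{j,l}p_{jl}\sum_{s,s'}R_{ss'}^2\big(v_{sj}^2v_{s'l}^2+2v_{sj}v_{sl}v_{s'j}v_{s'l}\big),\\
\pi_{|z|^4}&=\sum_{j,l}p_{jl}\,\lambda_j\lambda_l\,(1+2\cdot\mathbf 1\{j=l\}).
\end{aligned} \tag{6.7}$$
All coefficients of the $p_{jl}$ are nonnegative. For $P_2$ this uses that $(R_{ss'}^2)$ is positive semidefinite, by Schur's product theorem. Lemma 6.4 thus yields $\mathcal J>0$ and
$$\mathcal K\ge\theta\{\tfrac32\pi_{P_1}(c)-\tfrac54\pi_{P_2}(c)\}. \tag{6.8}$$

By (6.6) and Lemma 6.4, $p_{jl}(c)$ is increasing in $\lambda_j$. Apply Chebyshev's sum inequality with the probability weights $(v_{sj}^2)_j$. Since $\sum_jv_{sj}^2\lambda_j=\sum_{s'}R_{ss'}^2$, we obtain
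$$\pi_{P_1}(c)\ge\sum_{s,s'}R_{ss'}^2\cdot3\sum_{j,l}v_{sj}^2v_{sl}^2p_{jl}(c)=\sum_{s,s'}R_{ss'}^2\,\pi_{z_s^4}(c)\ge\pi_{P_2}(c).$$
The last step uses $2z_s^2z_{s'}^2\le z_s^4+z_{s'}^4$. Now (6.8) gives $\mathcal K\ge\theta\pi_{P_1}(c)/4>0$.

All $p'_{jl}(c)$ are negative, so the claim about $\mathcal C$ follows from the proof of Theorem 3.2.

(c) Separate one summand $\lambda_1\chi^2_1$ from $Z$. The rest is at least its mean with probability at least an absolute $\delta$, by the moment argument in Lemma 6.4. Hence
$$\Pr(Z>qd+C_0\lambda_1)\ge\delta\Pr(\chi^2_1>C_0+1)=:\alpha_0,$$
which proves the first claim.

If $q\operatorname{tr}(R^2)/\lambda_1^2\to\infty$, Lyapunov's theorem shows that $(Z-qd)/\{2q\operatorname{tr}(R^2)\}^{1/2}$ is asymptotically standard normal. For $\alpha<1/2$ this gives $(c-qd)/\lambda_1\to\infty$, which proves the second claim. ∎

**Proof of Theorem 3.4**

The bootstrap sample can be written as $A_ie_{ik}$, with $e_{ik}=\hat S_i^{1/2}\xi'_{ik}$ and an independent copy $\xi'$ of the error array. On $\Omega_N$, Lemma 6.1 shows that $e$ is regular with conditional probability $1-o(N^{-1})$, uniformly. By symmetry we may insert Rademacher signs and apply Lemma 6.2 with $\tau=0$ and $u=0$.

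Now expand $\Gamma(t;S^e,S^e)$ about the conditional mean $\hat S$ of $S^e$. Let $\mathcal H$ be the Hessian of $S\mapsto\Gamma(c;S,S)$ at $I$. The bootstrap tail probability at $t$ is
$$\Gamma(t;\hat S,\hat S)+\frac bN+\sum_i\frac1{2n_i}\mathrm E\,\mathcal H[\Xi_i-\mathrm E\Xi_i,\ \Xi_i-\mathrm E\Xi_i]+o(N^{-1}).$$

Under (P) the law of $Z$ does not depend on the $\sigma_i$, so $\mathcal H[\mathrm E\Xi_i,\mathrm E\Xi_i]=0$. Furthermore,
$$\tfrac12\mathrm E\,\mathcal H[\Xi_i,\Xi_i]=\tfrac13\Gamma^i_{11}-\mathcal K_i=h_i^2(\mathcal J-\mathcal K).$$
Since $\operatorname{tr}M_i=0$, the factors $n_i/(n_i-1)$ have no effect at this order, and (6.4) holds with $\hat S$ in place of $S^e$. Apply Lemma 6.3 with $u=u_1$ and $\Delta_N=\omega(\mathcal K-\mathcal J)$. ∎

**Proof of Theorem 3.5**

Let $\Pi$ be the orthogonal projection onto $\ker(TL)^\perp$. Write $\sqrt N\,U^\circ=L\hat S^{1/2}\zeta'$ with standard normal $\zeta'$. Under $H_0$ we have $\delta_i^\circ=A_i\tilde g_i/\sqrt{n_i}$, where
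$$\tilde g=\hat\Pi g+(I-\hat\Pi)\hat S^{1/2}\zeta',\qquad\hat\Pi=\hat SL^\top T(TL\hat SL^\top T)^+TL .$$
On $\Omega_N$ the matrix $\hat S$ is positive definite. Thus $TL\hat SL^\top T$ has the same range as $TL$, and $\hat\Pi=\Pi+O(N^{-2/5})$.

We may discard the event $|\zeta'|>\log N$. The array $e_{ik}=\xi_{ik}+(\tilde g_i-g_i)/\sqrt{n_i}$ is then regular, with
$$S_i^e=S_i+(\tilde g_i\tilde g_i^\top-g_ig_i^\top)/n_i .$$
Hence $c(S^e)=c(S)+\{u_1(\tilde g)-u_1(g)\}/N+o(N^{-1})$. Apply Lemma 6.2 with $\tau=0$ and $u=0$, use (6.3), and average over $\zeta'$. This gives
$$c^\circ=c(S)-\frac{(u_1-\bar u_1)(g)}N+\frac b{Np(c)}+o(N^{-1}),\qquad\bar u_1(g)=\mathrm E\,u_1\big(\Pi g+(I-\Pi)\zeta'\big).$$
We have $\bar u_1(\zeta)=\mathrm E\{u_1(\zeta)\mid\Pi\zeta\}$, and $Z$ is a function of $\Pi\zeta$. Thus $\pi_{u_1-\bar u_1}=0$, and Lemma 6.3 proves the first assertion.

If $T\mu=O(N^{-1/2})$, then $\delta^\circ$ lies in the range of $L$ and is $O_P(N^{-1/2})$. The bootstrap array is regular with probability tending to one, so Lemma 6.2 gives $c^\circ-c\to0$ in probability.

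For consistency, note that $T(TDT)^+T\le D^{-1}$ for positive definite $D$. The bootstrap MATS is therefore at most
$$\sum_{i,s}\frac{(n_i-1)\rho_{is}^2}{n_i-\rho_{is}^2},\qquad\rho_{is}=\frac{\sum_kX^\circ_{iks}}{\{\sum_k(X^\circ_{iks})^2\}^{1/2}}.$$
Each $\rho_{is}$ has conditional second moment one. By Markov's inequality, $c^\circ$ is bounded by a deterministic constant for large $N$. Under a fixed alternative $Q_N\to\infty$ in probability, which completes the proof. ∎

**Proofs of the results in Section 4**

The formulas for $R=I_d$ follow from (6.7), since every $p_{jl}$ is then the $\chi^2_{qd+4}$ density.

In the non-proportional example take $A_i=AF_i^{1/2}$ and $y=F_1^{1/2}\zeta_1-F_2^{1/2}\zeta_2$. Then $\Gamma(t;S,S')=\gamma(t;G,G')$, with $G=\sum_iF_i^{1/2}(S_i-I)F_i^{1/2}$ and $G'$ defined likewise. Since $v_{sj}^2=\lambda_j/2$,
$$M_i=F_i^{1/2}M_0F_i^{1/2},\qquad M_0=m_0\operatorname{diag}(1,-1),\qquad m_0=\lambda_1\lambda_2(m_1-m_2)/2 .$$
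The $j$th coordinate of $\zeta_i$ has conditional second moment $1+(F_i)_{jj}(m_j-1)$ given $Z=c$. Therefore
$$\mathcal C_1+\mathcal C_2=p(c)\,m_0\,\{0.5(m_1-1)-0.82(m_2-1)\}.$$

As $\rho\downarrow0$ we have $c\to2\log20>4$ and $m_j\to\log20>1$. Also $p'_{12}(c)$ tends to a negative value of the derivative of the $\chi^2_6$ density. By (6.6), $m_0>0$ for small $\rho>0$, and so $\mathcal C_1+\mathcal C_2<0$.

If $U^\circ$ is omitted, the proof of Theorem 3.5 applies with $u_1(\Pi g)$ in place of $\bar u_1(g)$. The $i$th diagonal block of $\Pi$ is $F_i$. The remaining $1/N$ term is therefore
$$\frac{p(c)}{n_1}\sum_i\operatorname{tr}\{M_i(I-F_i)\}=\frac{0.32\,p(c)\,m_0}{n_1}>0 .\qquad∎$$
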